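# A Fast Data-Independent Sampler for the Log-Optimal Investment Problem and Cover's Universal Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sampling from the density proportional to $e^{\beta f}$ on the simplex, where $f$ is the log-optimal investment objective with $n$ assets and $m$ nonnegative return vectors. After a setup of $\tilde O((m+n)n^{5/2})$ expected real-arithmetic operations, a bouncy particle algorithm produces approximate samples, pairwise nearly independent, at $\tilde O(n^2)$ expected operations each. The cost per sample is polylogarithmic in $m$, $\beta$ and the inverse accuracy, and neither bound depends on the returns. As a consequence, on any sequence of $T$ return vectors fixed in advance, Cover's universal portfolio can be followed with $\tilde O(n^2(T+n))$ amortized expected operations per round, losing at most $2$ in expected log-wealth.

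## 1 Introduction

We are concerned with the following sampling problem:

$$(S):\quad \text{draw } x\in\Delta_n \text{ from the density } \pi(x)\propto e^{\beta f(x)},\qquad f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x).$$

Here $\Delta_n$ is the probability simplex with $n\ge2$, the vectors $a_j\in\mathbb R^n_+$ are nonzero, $p$ is a probability vector, and $\beta\ge0$. We put $w_j:=\beta p_j$, and write $\pi_w$ when the weights vary.

Maximizing $f$ is the log-optimal investment problem. Zhao [1] showed that Cover's multiplicative gradient (MG) algorithm [2], started at the center of the simplex, has optimality gap at most $\ln(n)/(t+1)$ after $t$ iterations. This bound holds for all data, even though $\nabla f$ may be unbounded. We seek a fast algorithm for $(S)$ with the same uniformity.

For $w_j=1$, the density $\pi$ is the posterior of the weights of a mixture with known components under the uniform prior. Adding the coordinate vectors as rows covers all Dirichlet priors with parameters at least one. Our main application is sequential investment. In round $t\in[T]$, an investor chooses $x^t\in\Delta_n$, and her wealth is then multiplied by $a_t^\top x^t$. Cover's universal portfolio [3] is

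$$\bar x^t:=\mathbb E_{\pi^t}[x],\qquad \pi^t(x)\propto\prod_{s<t}a_s^\top x. \tag{1}$$

Its regret against the best fixed portfolio is at most $(n-1)\ln(T+1)$, which is optimal up to a constant factor for large $T$ [4].

The difficulty with (1) is computational. Kalai and Vempala [5] gave a polynomial implementation, whose cost is $\tilde O(n^4(T+n)^{14})$ per round as tabulated in [6]. Later log-concave samplers need $\tilde O(n^2)$ evaluations of $f$ per sample, given a warm start and an approximate covariance [7, 8]. This is $\tilde O(mn^3)$ operations per sample. The Gibbs sampler [9] is the natural randomization of MG, but it needs order $m$ passes over the data even for $n=2$ [10]. A nonreversible alternative is studied through scaling limits in [11].

The cost of (1) has motivated substitutes for it. The deterministic method of Jézéquel, Ostrovskii and Gaillard [6] costs $\tilde O(n^2(T+n))$ per round and has regret at most $30(n-1)\ln(T+16n)$. The cost per round in [12] is polynomial in $n$ alone, but the regret bound is of order $n^2\ln^2T$.

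We now describe our algorithm. Let $d:=n-1$. Fix $\hat x\in\operatorname{ri}\Delta_n$ and a matrix $B\in\mathbb R^{n\times d}$ whose columns span $\{x:\sum_ix_i=0\}$, and write $x=\hat x+B\xi$. Define

$$y_i:=\frac{x_i}{\hat x_i}=1+g_i^\top\xi,\qquad q_{ji}:=\frac{a_{ji}\hat x_i}{a_j^\top\hat x},\qquad r_j:=\frac{a_j^\top x}{a_j^\top\hat x}=\sum_{i=1}^nq_{ji}y_i=1+b_j^\top\xi. \tag{2}$$

Thus $g_i^\top$ is the $i$-th row of $\hat B:=\operatorname{diag}(\hat x)^{-1}B$, each $q_j$ is a probability vector, and $b_j=\sum_iq_{ji}g_i$. Rows with $w_jb_j=0$ do not affect $\pi$ and are dropped.

There are two parameters, a small $\kappa>0$ and a logarithmic factor $L$, which are fixed in Section 2. Let $\ell:\mathbb R\to\mathbb R$ be smooth, convex and decreasing, with $\ell(r)=-\ln r$ for $r\ge\kappa$ and $|\ell'|\le2/\kappa$. The function $W(y):=Le^{1-y/\kappa}$ serves as a soft wall. Put

$$U_j:=w_j\big(\ell(r_j)+r_j\big)\ \ (j\in[m]),\qquad U_{m+i}:=W(y_i)\ \ (i\in[n]),\qquad F:=\sum_{j=1}^mw_jb_j,$$

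$$V(\xi):=\sum_{j=1}^mw_j\ell(r_j)+\sum_{i=1}^nW(y_i)=\sum_{k=1}^{m+n}U_k(\xi)-F^\top\xi-\sum_{j=1}^mw_j. \tag{3}$$

A *flight* from $\xi$ draws a velocity $v\sim\mathcal N(0,I_d)$ and a duration uniform on $[0,1]$. It then follows

$$\dot\xi=v,\qquad \dot v=F,\qquad v\mapsto v-2(\mathsf n_k^\top v)\,\mathsf n_k\ \text{ at rate }\ \lambda_k:=(\nabla U_k^\top v)_+, \tag{4}$$

where $\mathsf n_k:=\nabla U_k/|\nabla U_k|$ and $k\in[m+n]$. An *iteration* performs a flight with probability $1/2$ and otherwise stays in place.

The dynamics (4) is a factorized bouncy particle sampler [13, 14], with a control variate as in [15] and a force between bounces as in [16]. Bierkens, Fearnhead and Roberts [15] argued that control variates can make the cost per sample independent of the sample size, in a large-sample regime. We prove a non-asymptotic statement of this kind for every instance of $(S)$. If $\hat x$ and $BB^\top$ approximate the mean and covariance of $\pi$, then polylogarithmically many iterations suffice from a warm start. Each of them examines only $\tilde O(n)$ rows in expectation (Theorem 1). The resulting cost $\tilde O(n^2)$ is, up to logarithms, that of drawing a Gaussian vector from a dense covariance factor.

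Theorem 2 removes the need for the approximate moments and the warm start. Theorem 3 follows (1) at the per-round cost of [6], up to logarithms, with expected regret at most $(n-1)\ln(T+1)+2$. Unlike the method of [6], ours is randomized, its cost is amortized and expected, and the returns must not depend on its random choices.

Our mixing argument uses the test function of $L^2$ hypocoercivity [17]. That method was applied to piecewise deterministic samplers in [18, 19] and to reflected dynamics in convex domains in [20]. The new ingredients are bounds, valid for all data, on the combined effect of the $m$ kinds of bounce and on the cost of simulating them.

We count real arithmetic operations, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian draws at unit cost. The notation $\tilde O$ hides fixed powers of the logarithms of $m+n+\beta$, the number of samples or rounds, and the inverse accuracy. We have not tried to reduce these powers.

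## 2 Convergence Analysis

Below, $C$ and $c$ denote positive absolute constants that may change from line to line, and $d_{\rm TV}$ is the total variation distance. We use four known facts about log-concave laws.

- **(F1)** A log-concave vector $Y$ satisfies $\mathbb P(|Y|>t(\mathbb E|Y|^2)^{1/2})\le e^{1-t}$ [21]. If $Y$ is real and not identically zero, then $\mathbb P(|Y|\le s(\mathbb EY^2)^{1/2})\le Cs$ [22].
- **(F2)** If $Y\ge0$ is log-concave with mean one, then $\mathbb E\psi(Y)\le\mathbb E\psi(E)$ for every convex $\psi$, where $E$ is standard exponential [23, Chapter 4]. In particular, $\mathbb EY^2\le2$ and $\mathbb P(Y\le s)\le2s$.
- **(F3)** A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\operatorname{Var}u\le C\ln(2d)\,\|\Sigma\|\,\mathbb E|\nabla u|^2$ for all smooth $u$ [24].
- **(F4)** If $Y$ has a log-concave density $\rho$ on $\mathbb R^d$, then $\mathbb P(|\ln\rho(Y)-\mathbb E\ln\rho(Y)|\ge t\sqrt d)\le2e^{-ct}$ [25].

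**Lemma 1.** If $\nu$ and $\nu'$ are log-concave and $d_{\rm TV}(\nu,\nu')\le11/12$, then $\mathbb E_\nu h^2\le C\,\mathbb E_{\nu'}h^2$ for every affine function $h$.

**Proof.** Assume $\mathbb E_\nu h^2>0$. By (F1), for a small absolute $s>0$ the event $\{h^2>s^2\,\mathbb E_\nu h^2\}$ has $\nu$-probability at least $23/24$. Its $\nu'$-probability is therefore at least $1/24$. ∎

Call $(\hat x,B)$ a *$K$-frame* for $\pi$ if, for all $\theta\in\mathbb R^n\setminus\{0\}$ and $i\in[n]$,

$$\frac1K\le\frac{(\theta^\top\hat x)^2+|B^\top\theta|^2}{\mathbb E_\pi(\theta^\top x)^2}\le K,\qquad \frac1K\le\frac{\hat x_i}{\mathbb E_\pi x_i}\le K.$$

By Lemma 1 and (F2), there is an absolute constant $K\ge2$ such that a $2$-frame for $\pi_w$ is a $K$-frame for $\pi_{w'}$ whenever $d_{\rm TV}(\pi_w,\pi_{w'})\le11/12$. We fix this $K$ and speak simply of a *frame*.

For the rest of this section, $(\hat x,B)$ is a frame for $\pi$, and we regard $\pi$ as a density in $\xi$. Every affine function of $\xi$ is linear in $x$. Together with (F2), this gives

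$$c(\theta_0^2+|\theta|^2)\le\mathbb E_\pi(\theta_0+\theta^\top\xi)^2\le C(\theta_0^2+|\theta|^2),\qquad |g_i|,|b_j|\le C,\qquad \pi(y_i\le s)\le Cs. \tag{5}$$

The next lemma is the reason that the number of rows and their weights hardly matter.

**Lemma 2.** The matrix $H:=\sum_jw_jb_jb_j^\top$ satisfies $\|H\|\le C\ln^2(2n)$. Hence $\sum_jw_j|b_j|^2\le Cn\ln^2(2n)$.

**Proof.** By (F1) and (5), for $R=C\ln(2n)$ the convex set $\{\max_iy_i\le R\}$ has $\pi$-probability at least $1/2$. Let $\nu$ be $\pi$ conditioned on this set. On its support we have $r_j\le R$ by (2), and so

$$-\nabla^2\ln\pi=\sum_j\frac{w_jb_jb_j^\top}{r_j^2}\succeq\frac{\|H\|}{R^2}\,\theta\theta^\top,$$

where $\theta$ is a top unit eigenvector of $H$. By Prékopa's theorem, the law of $\theta^\top\xi$ under $\nu$ is strongly log-concave with parameter $\|H\|/R^2$. The Brascamp–Lieb inequality [26] gives $\|H\|\operatorname{Var}_\nu(\theta^\top\xi)\le R^2$. Lemma 1 and (5) show that this variance is at least $c$. ∎

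Given an accuracy $\delta\in(0,1/2]$, set

$$\kappa:=\Big(\frac{\delta}{m+n+\beta}\Big)^{C_1},\qquad L:=C_2\ln(1/\kappa).$$

We first choose $C_2\ge1$ so that the terms $e^{-cL}$ arising below are at most $\kappa^{11}$. We then choose $C_1$ so that $m+n+\beta$, $1/\delta$, $L$ and the absolute constants below are all at most $\kappa^{-1/100}$.

Let $\tilde\pi\propto e^{-V}$ on $\mathbb R^d$. Unless indicated otherwise, expectations and norms in this section refer to $(\xi,v)\sim\tilde\pi\otimes\mathcal N(0,I_d)$. Put $\bar y_i:=\max\{y_i,\kappa\}$ and define the events

$$\Omega:=\{\min_iy_i\ge2\kappa L\},\qquad G:=\{\min_iy_i\ge\kappa,\ \ |b_j^\top\xi|\le L|b_j|\ \ \forall j\},$$

$$G':=G\cap\{|b_j^\top v|\le L|b_j|\ \ \forall j,\ \ |g_i^\top v|\le L\ \ \forall i\}.$$

The following two lemmas are proved in Appendices A and B.

**Lemma 3.** The law $\tilde\pi$ is well defined and log-concave, and the following hold.

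1. Both $d_{\rm TV}(\pi,\tilde\pi)$ and $\pi(\Omega^c)$ are at most $Cn\kappa L$, and $\pi\le2\tilde\pi$ on $\Omega$.
2. For every $i$, we have $\mathbb EW(y_i)\le C\kappa L^2$, $\ \mathbb EW(y_i)^2\le CL^2$ and $\mathbb E[1/\bar y_i]\le CL$.
3. We have $\mathbb E\xi\xi^\top\preceq CI_d$ and $\mathbb P(G')\ge1-\kappa^{10}$.

**Lemma 4.** The process (4) does not explode, and it preserves $\tilde\pi\otimes\mathcal N(0,I_d)$.

Let $(\xi_t,v_t)$ be the stationary process, and let $P$ be the transition operator of one flight. For bounded $\varphi$, define

$$D(t):=\|\varphi(\xi_t)-\varphi(\xi_0)\|_2,\qquad \mathcal E(\varphi):=\langle\varphi,(I-P)\varphi\rangle=\frac12\int_0^1D(t)^2\,dt.$$

Our main estimate is a Poincaré inequality with a negligible defect.

**Lemma 5.** If $\varphi$ is bounded and $\mathbb E\varphi=0$, then

$$\|\varphi\|_2\le CL^2\,\mathcal E(\varphi)^{1/2}+2\kappa^{1/3}\|\varphi\|_\infty.$$

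**Proof.** Let $\mathcal Au:=\Delta u-\nabla V^\top\nabla u$. The functions $\mathcal Au$ with $u\in C_c^\infty(\mathbb R^d)$ are dense in the mean-zero subspace of $L^2(\tilde\pi)$, by the argument of [27]. Indeed, a function $h$ orthogonal to all of them is smooth and solves $\mathcal Ah=0$, by elliptic regularity. Then $\mathbb E|\nabla(\chi h)|^2=\mathbb E[h^2|\nabla\chi|^2]$ for every cutoff function $\chi$, which forces $h$ to be constant.

Fix $u\in C_c^\infty$ with $\|\mathcal Au\|_2\le1$, and put $X:=\nabla u$. Integration by parts gives Bochner's identity

$$\mathbb E\|\nabla^2u\|_F^2+\mathbb E[X^\top\nabla^2V\,X]=\|\mathcal Au\|_2^2\le1. \tag{6}$$

Also, $\mathbb E|X|^2=-\mathbb E[u\,\mathcal Au]\le(\operatorname{Var}u)^{1/2}$. Hence (F3) and Lemma 3 give $\mathbb E|X|^2\le CL$.

We apply the generator $\mathcal L$ of (4) to $J(\xi,v):=v^\top X(\xi)$. With $\omega(s):=2s_+^2-1$, equation (3) gives

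$$\begin{aligned}\mathcal LJ&=v^\top\nabla^2u\,v+F^\top X-2\sum_k(\nabla U_k^\top X)(\mathsf n_k^\top v)_+^2\\&=\mathcal Au+(v^\top\nabla^2u\,v-\Delta u)-S_{\rm row}-S_{\rm wall}.\end{aligned}\tag{7}$$

Here $S_{\rm row}$ and $S_{\rm wall}$ are the sums of $(\nabla U_k^\top X)\,\omega(\mathsf n_k^\top v)$ over $k\le m$ and $k>m$, respectively, and terms with $\nabla U_k=0$ are zero. The last three terms of (7) have mean zero in $v$. The second term has $L^2$ norm at most $\sqrt2$, by (6).

Consider the rows at a fixed $\xi\in G$. There $r_j\ge\kappa$, so

$$|\nabla U_j^\top X|=w_j|r_j-1|\,\frac{|b_j^\top X|}{r_j}\le Lw_j|b_j|\,\frac{|b_j^\top X|}{r_j}.$$

Since $\mathsf n_j=\pm b_j/|b_j|$, we can write $\nabla_vS_{\rm row}=\sum_jz_j\sqrt{w_j}\,b_j$ with

$$z_j^2\le L^2\,\omega'(\mathsf n_j^\top v)^2\,\frac{w_j(b_j^\top X)^2}{r_j^2}.$$

We have $\mathbb E_v\,\omega'(\mathsf n_j^\top v)^2=8$. The Gaussian Poincaré inequality therefore yields

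$$\mathbb E_vS_{\rm row}^2\le\mathbb E_v|\nabla_vS_{\rm row}|^2\le\|H\|\sum_j\mathbb E_vz_j^2\le8L^2\|H\|\,X^\top\nabla^2V\,X.$$

By Lemma 2 and (6), we conclude that $\|1_GS_{\rm row}\|_2\le CL^2$.

The remaining terms are small in $L^1$. Since $\mathbb E_v|\omega|\le2$ and $|\nabla U_j|\le Cw_j/\kappa$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\|1_{G^c}S_{\rm row}\|_1\le C\beta\kappa^{-1}\kappa^5\sqrt L.$$

For the walls, we use $(W')^2=WW''$, together with (6) and Lemma 3:

$$\|S_{\rm wall}\|_1\le2\sum_i\big(\mathbb EW(y_i)\big)^{1/2}\big(\mathbb E[W''(y_i)(g_i^\top X)^2]\big)^{1/2}\le CnL\sqrt\kappa.$$

Thus $\mathcal LJ=R_1+R_2$, where $\|R_1\|_2\le CL^2$ and $\|R_2\|_1\le\kappa^{1/3}$.

Dynkin's formula applies to $J$, since $u$ has compact support and $v$ is Gaussian. Write $J_t:=J(\xi_t,v_t)$, and note that $\mathbb E[\varphi(\xi_t)J_t]=0$ for every $t$. We obtain

$$\begin{aligned}\mathbb E[(\varphi(\xi_0)-\varphi(\xi_t))J_t]&=\mathbb E[\varphi(\xi_0)(J_t-J_0)]\\&=t\,\mathbb E[\varphi\,\mathcal Au]+\int_0^t\mathbb E[(\varphi(\xi_0)-\varphi(\xi_s))\,\mathcal LJ(\xi_s,v_s)]\,ds.\end{aligned}$$

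Consequently,

$$t\,|\mathbb E[\varphi\,\mathcal Au]|\le C\sqrt L\,D(t)+CL^2\int_0^tD(s)\,ds+2t\kappa^{1/3}\|\varphi\|_\infty.$$

The supremum of the left side over $u$ is $t\|\varphi\|_2$. Integrating over $t\in[0,1]$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

We can now bound both the number of iterations and their cost.

**Theorem 1.** Suppose that a frame for $\pi$ and an accuracy $\delta\in(0,1/2]$ are given. After $O((m+n)n^2)$ operations of preprocessing, one can run a Markov kernel $Q$ on $\Delta_n$ with the following properties. For every initial law $\mu\le12\pi$:

1. Accuracy: $d_{\rm TV}(\mu Q,\pi)\le\delta$.
2. Cost: one application of $Q$ takes $O\big(n^2\ln^{11}((m+n+\beta)/\delta)\big)$ expected operations.

**Proof.** *Convergence.* Let $\mu_0$ be $\mu$ conditioned on $\Omega$. By Lemma 3, $d_{\rm TV}(\mu,\mu_0)\le Cn\kappa L$ and $\mu_0\le48\tilde\pi$. Let $\mu_k$ be the law after $k$ exact iterations from $\mu_0$, and put $\varphi_k:=d\mu_k/d\tilde\pi-1$. By Lemma 4, we have $\|\varphi_k\|_\infty\le48$ and

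$$\|\varphi_{k+1}\|_2^2=\tfrac14\|\varphi_k+P^*\varphi_k\|_2^2\le\|\varphi_k\|_2^2-\tfrac12\mathcal E(\varphi_k).$$

As long as $\|\varphi_k\|_2\ge192\kappa^{1/3}$, Lemma 5 bounds the right side by $(1-cL^{-4})\|\varphi_k\|_2^2$. After $k_*=\lceil CL^5\rceil$ iterations, we therefore have

$$d_{\rm TV}(\mu_{k_*},\pi)\le192\kappa^{1/3}+Cn\kappa L\le\delta/2.$$

*An envelope for the rates.* Define

$$\gamma_{ji}:=L^2w_j|b_j|^2q_{ji}\quad(j\in[m]),\qquad \gamma_{m+i,i}:=L^2,$$

with all other $\gamma_{ki}$ equal to zero. Put $\Lambda_k:=\sum_i\gamma_{ki}/\bar y_i$ and $\gamma_i:=\sum_k\gamma_{ki}$. Lemma 2 gives $\sum_i\gamma_i\le CnL^4$. On $G'$, convexity of $1/r$ and (2) imply

$$\lambda_j\le\frac{w_j|r_j-1|\,|b_j^\top v|}{r_j}\le L^2w_j|b_j|^2\sum_i\frac{q_{ji}}{y_i}=\Lambda_j. \tag{8}$$

This splitting of a row among the assets is the one used in the analysis of MG [1, Appendix A]. Here it lets us control all $m$ rates by watching $n$ coordinates. Since $se^{1-s}\le1$, on $G'$ we also have

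$$\lambda_{m+i}\le L^2\kappa^{-1}e^{1-y_i/\kappa}\le L^2/y_i=\Lambda_{m+i}.$$

The algorithm runs $k_*$ iterations with the modified rates

$$\hat\lambda_k:=\min\{\lambda_k,\Lambda_k\}\,1\{\min_iy_i\ge\kappa\}.$$

These agree with $\lambda_k$ on $G'$. By Lemma 3,

$$\mathbb E\sum_k(\lambda_k-\hat\lambda_k)\le\kappa^5\sum_k\|\nabla U_k\|_2\le C\kappa^4(\beta+nL)\le\kappa^3.$$

Couple the modified process from $\mu$ with the exact process from $\mu_0$, until the first additional bounce of the latter. At all times during a flight, the exact process has law at most $48$ times the stationary law. Hence the two processes differ with probability at most $Cn\kappa L+48k_*\kappa^3\le\delta/4$.

*Simulation.* We precompute $q_j$, $|b_j|^2$, $\hat Bb_j$, $|g_i|^2$, $\hat Bg_i$ and $\hat BF$, as well as the cumulative sums of $(\gamma_{ki})_k$ for each $i$. This takes $O((m+n)n^2)$ operations.

During a flight we store only $y$ and $\dot y=\hat Bv$. Drawing $\dot y$ costs $O(n^2)$. Between bounces, $y$ is quadratic in time, with $\ddot y=\hat BF$. Since $r_j=q_j^\top y$ and $b_j^\top v=q_j^\top\dot y$, any single rate $\hat\lambda_k$ can be evaluated in $O(n)$ operations. A bounce on row $j$ is the update

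$$\dot y\leftarrow\dot y-2\,\frac{q_j^\top\dot y}{|b_j|^2}\,\hat Bb_j,$$

which also costs $O(n)$. Wall bounces are handled in the same way.

Bounces are generated by Poisson thinning. Let $\tilde y_i$ be the value of $\bar y_i$ at the most recent event. An *event* is the start of a flight, a proposal, or a time at which some ratio $\bar y_i/\tilde y_i$ reaches $1/2$ or $2$. The next time of the last kind is found by solving $O(n)$ quadratic equations.

Proposals arrive at rate $2\sum_i\gamma_i/\tilde y_i$. At a proposal, we draw $i$ with probability proportional to $\gamma_i/\tilde y_i$. We then draw $k$ with probability proportional to $\gamma_{ki}$, by binary search. We perform bounce $k$ with probability $\hat\lambda_k/(2\sum_l\gamma_{kl}/\tilde y_l)$, which is at most one. This realizes the rates $\hat\lambda_k$ exactly, at a cost of $O(n+\ln(m+n))=O(nL)$ per event.

*Counting events.* The proposal rate is at most $4\sum_i\gamma_i/\bar y_i$. The number of halvings and doublings is at most $(\ln2)^{-1}\sum_i\int|\dot y_i|/\bar y_i\,dt$. Up to the time at which the coupling fails, the expected number of events in a flight is therefore at most

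$$1+C\sum_i(\gamma_i+|g_i|)\,\mathbb E[1/\bar y_i]\le CnL^5.$$

The expected total cost up to that time is thus at most $\Theta:=Cn^2L^{11}$.

To finish the definition of $Q$, we return $\hat x$ if the cost reaches $4\Theta/\delta$ or if the final point lies outside $\Delta_n$. The expected cost is then at most $\Theta+(\delta/4)(4\Theta/\delta)=2\Theta$. By Markov's inequality, the cap adds at most $\delta/4$ to the error. Replacing points outside $\Delta_n$ does not increase the distance to $\pi$. The total error is at most $\delta$. ∎

## 3 Complexity Analysis

Theorem 1 requires a frame and a warm start. We obtain both by changing the weights gradually. Let $N_0:=\lceil Cn\ln^3(n/\delta)\rceil$, with $C$ sufficiently large.

**Lemma 6.** Let $\hat x$ and $BB^\top$ be the empirical mean and covariance of $N_0$ independent samples from $\pi$. Then $(\hat x,B)$ is a $2$-frame with probability at least $1-\delta$.

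**Proof.** The vector $Y:=(\mathbb E_\pi xx^\top)^{-1/2}x$ is log-concave, with $\mathbb EYY^\top=I_n$. Truncate it at norm $C\sqrt n\ln(n/\delta)$. By (F1), this changes its second moment matrix by at most $1/10$ in norm, and changes some sample with probability at most $\delta/3$. The matrix Chernoff bound [28] places the empirical second moment of the truncated samples between $I_n/2$ and $2I_n$, except with probability $\delta/3$. This gives the first frame condition.

By (F2), the Chernoff bounds for exponential variables apply to each $x_i/\mathbb E_\pi x_i$. They give the second condition, except with probability $2ne^{-cN_0}\le\delta/3$. ∎

Call a pair of laws $(\nu,\nu')$ a *step* if some law $\mu$ satisfies $d_{\rm TV}(\mu,\nu)\le\delta$, $\mu\le2\nu$ and $\mu\le12\nu'$. In this case $d_{\rm TV}(\nu,\nu')\le11/12$. The second part of the next lemma is the usual annealing schedule [29].

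**Lemma 7.** Let $\eta:=c/\ln(n/\delta)$, with $c$ sufficiently small. Then $(\pi_w,\pi_{w'})$ is a step in each of the following cases:

1. $w'\ge w$ and $\sum_j(w_j'-w_j)\le\eta$.
2. $w'=(1+s)w$ with $0\le s\le\eta/\sqrt n$.

**Proof.** It suffices to write $\pi_{w'}\propto e^h\pi_w$ with $\mathbb E_{\pi_w}e^h\le2$ and $\pi_w(h<-1)\le\delta$. Indeed, conditioning $\pi_w$ on $\{h\ge-1\}$ then gives a law $\mu\le2\pi_w$ with $\mu\le4e\,\pi_{w'}\le12\pi_{w'}$.

In the first case, let $\bar x:=\mathbb E_{\pi_w}x$ and

$$h:=\sum_j(w_j'-w_j)\ln\frac{a_j^\top x}{a_j^\top\bar x}.$$

The function $e^h$ is concave, so $\mathbb E_{\pi_w}e^h\le1$. The event $h<-1$ requires $\min_ix_i/\bar x_i<e^{-1/\eta}$. By (F2), it has probability at most $2ne^{-1/\eta}\le\delta$.

In the second case, take $h:=s(\ln\pi_w-\mathbb E_{\pi_w}\ln\pi_w)$. By (F4), $\pi_w(|h|\ge t)\le2e^{-ct/\eta}$, which implies both requirements. ∎

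**Lemma 8.** Let $\nu_0,\dots,\nu_S$ be a fixed sequence of laws of the form $\pi_w$, each with at most $m$ rows and total weight at most $\beta$. Suppose that $\nu_0$ is uniform and that consecutive laws form steps, and let $N\ge N_0$. There is an algorithm that receives these laws one at a time and outputs $N$ points for each, using $\tilde O(S(m+n+N)n^2)$ expected operations. With probability at least $1-12SN\delta$, it agrees with an ideal run in which, for every $s$, the $s$-th output has law $\nu_s^{\otimes N}$.

**Proof.** We keep two groups of $N$ points and update each group using the other, a device familiar from ensemble samplers [30]. Initially all points are independent and uniform. Stage $s$ has two parts:

1. Build a frame from $N_0$ points of the second group, and apply the kernel of Theorem 1 for $\nu_s$ independently to every point of the first group.
2. Exchange the roles of the groups and repeat.

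The output is the first group.

The ideal run makes three corrections.

- An invalid frame is replaced by a valid one.
- Each input, which has law $\nu_{s-1}$, is replaced through a maximal coupling by a point with the law $\mu$ from the definition of a step.
- Each output, which has law $\mu Q$, is replaced through a maximal coupling by a point with law $\nu_s$.

Suppose that the $2N$ points have law $\nu_{s-1}^{\otimes2N}$ before stage $s$. Conditionally on the second group, the corrected first group has law $\nu_s^{\otimes N}$, whatever the frame was. It is therefore independent of the second group. The same reasoning applies to the second part of the stage, so the stage ends with law $\nu_s^{\otimes2N}$.

Each correction is needed with probability at most $\delta$, by Lemma 6, the choice of $K$, and Theorem 1. The two runs therefore differ with probability at most $\zeta:=6SN\delta$.

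The ideal run has expected cost at most some $\Theta'=\tilde O(S(m+n+N)n^2)$. We stop the actual run if it cannot proceed or its cost reaches $\Theta'/\zeta$, and output the center of the simplex from then on. The expected cost is then $O(\Theta')$. By Markov's inequality, the probability of disagreement is at most $2\zeta$. ∎

In the applications below, $S$ and $N_0$ depend only polylogarithmically on $1/\delta$. An inverse polynomial choice of $\delta$ therefore makes the probability of disagreement as small as required.

**Theorem 2.** For every instance of $(S)$, every $N\ge1$ and every $\varepsilon\in(0,1)$, one can generate points $x^1,\dots,x^N$ from the data alone, with either of the following guarantees.

1. Joint independence: their joint law is within $\varepsilon$ of $\pi^{\otimes N}$ in total variation. The expected cost is $\tilde O((m+n+N)n^{5/2})$.
2. Pairwise independence: each point has law within $\varepsilon$ of $\pi$, and for all $s\ne t$ and all Borel sets $A,A'$,
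$$|\mathbb P(x^s\in A,\ x^t\in A')-\pi(A)\pi(A')|\le\varepsilon.$$
The expected cost is $\tilde O((m+n)n^{5/2}+Nn^2)$.

**Proof.** Pass from $w=0$ to $w=\min\{\beta,\eta\}\,p$. Then multiply $w$ by factors of $1+\eta/\sqrt n$, the last possibly smaller, until $w=\beta p$. By Lemma 7, this is a sequence of $\tilde O(\sqrt n)$ steps. Lemma 8 now gives the first part.

For the second part, run Lemma 8 with groups of size $N_0$. Build a frame from the second group, take $x^0$ from the first group, and obtain $x^{t+1}$ by applying $Q$ to $x^t$. Up to an error of $(12SN_0+1)\delta$, the frame is valid and, conditionally on it, $x^0$ has law $\pi$.

Theorem 1 implies that $d_{\rm TV}(\mu Q^k,\pi)\le k\delta$ for all $k\ge1$ and $\mu\le12\pi$. This bounds the marginal errors. For $s<t$, replace the law of $x^s$ by $\pi$, at an error of $N\delta$. Then apply the same bound to $\pi$ and to $\pi$ conditioned on the more likely of $A$ and $A^c$. The displayed difference is at most $3N\delta$, plus the preceding error.

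For the cost, include these $N$ applications of $Q$ in the ideal run and in the cost cap of Lemma 8. It remains to choose $\delta$ small enough. ∎

Finally, we return to the universal portfolio (1).

**Theorem 3.** Given $n$ and $T$, there is a randomized online strategy with the following property. On every fixed sequence $a_1,\dots,a_T\in\mathbb R_+^n\setminus\{0\}$, it uses $\tilde O(Tn^2(T+n))$ expected operations in total, and its portfolios $x^t$ satisfy

$$\mathbb E\sum_{t=1}^T\ln(a_t^\top x^t)\ \ge\ \sum_{t=1}^T\ln(a_t^\top\bar x^t)-2.$$

In particular, its expected regret is at most $(n-1)\ln(T+1)+2$.

**Proof.** After observing $a_t$, raise its weight from $0$ to $1$ in $\lceil1/\eta\rceil$ equal increments. By Lemma 7, this gives $\tilde O(T)$ steps passing through all the laws $\pi^t$. Apply Lemma 8 with $N=\max\{T,N_0\}$, which gives the stated cost. Choose $\delta$ so that the probability of disagreement is at most $\varepsilon:=1/(3T\ln(4nT))$.

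Let $z^t$ be the average of the $N$ points output for $\pi^t$. The strategy plays

$$x^t:=\Big(1-\frac1{4T}\Big)z^t+\frac1{4nT}(1,\dots,1)^\top.$$

Put $Z_t:=\ln(a_t^\top\bar x^t)-\ln(a_t^\top x^t)$. In the ideal run, $a_t^\top z^t/a_t^\top\bar x^t$ is an average of $N$ independent nonnegative log-concave variables with mean one. Apply (F2) to one variable at a time, with independent standard exponentials $E_1,\dots,E_N$. This gives

$$\mathbb EZ_t\le-\ln\Big(1-\frac1{4T}\Big)-\mathbb E\ln\frac{E_1+\dots+E_N}N\le\frac1{3T}+\frac1N\le\frac4{3T}.$$

The second inequality uses $\Gamma'(N)/\Gamma(N)\ge\ln N-1/N$.

Expanding the product in (1) shows that $\pi^t$ is a mixture of Dirichlet laws whose parameters are at least one and sum to $n+t-1$. Hence $\bar x_i^t\ge1/(n+T)$. Since also $x_i^t\ge1/(4nT)$, both runs satisfy $|Z_t|\le\ln(4nT)$. In the actual run, therefore,

$$\sum_{t=1}^T\mathbb EZ_t\le\frac43+2\varepsilon T\ln(4nT)=2.$$

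The regret bound follows from that of (1). ∎

## A Proof of Lemma 3

Let $Z:=\int_{\{\min_iy_i\ge0\}}\prod_jr_j^{w_j}\,d\xi$. On $\{\min_iy_i\ge\kappa\}$, we have

$$e^{-V}/Z=\pi\,e^{-\sum_iW(y_i)}.$$

On $\Omega$, we have $\sum_iW(y_i)\le nLe^{1-2L}\le\kappa$. Moreover, $\pi(\Omega^c)\le Cn\kappa L$ by (5).

Divide the region $\{\min_iy_i<\kappa\}$ into the layers

$$\Omega_k:=\{-k\kappa\le\min_iy_i<(1-k)\kappa\},\qquad k\ge0.$$

On $\Omega_k$, we have $Le^k\le\max_iW(y_i)\le Le^{k+1}$. Let $s:=(1-\kappa)/(1+k\kappa)$. For $\xi\in\Omega_k$, the point $s\xi$ satisfies $y_i(s\xi)\ge\kappa$ for every $i$. Hence

$$r_j(s\xi)\ge s\max\{r_j(\xi),\kappa\}\ge s\,e^{-\ell(r_j(\xi))}.$$

Changing variables and using $(\beta+d)\kappa\le1$, we get

$$\int_{\Omega_k}e^{-\sum_jw_j\ell(r_j)}\,d\xi\le s^{-\beta-d}Z\le e^{k+2}Z.$$

Summing over the layers gives

$$\frac1Z\int_{\{\min_iy_i<\kappa\}}\big(1+\max_iW(y_i)^2\big)e^{-V}\,d\xi\le\sum_{k\ge0}(1+L^2e^{2k+2})\,e^{k+2-Le^k}\le Ce^{-L/2}. \tag{9}$$

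It follows that $\int|e^{-V}/Z-\pi|\le Cn\kappa L$. Thus $\tilde\pi$ is well defined, and it is log-concave because $V$ is convex. The first part follows, as does the bound $\tilde\pi\le2\pi$ on $\{\min_iy_i\ge\kappa\}$.

For the second part, the region $\{\min_iy_i<\kappa\}$ contributes at most $\kappa$ to each expectation, by (9). On the remaining region, we use $\tilde\pi\le2\pi$ and $W(y_i)\le L$. Then (5) gives

$$\mathbb EW(y_i)\le2L\,\pi(y_i<2\kappa L)+2Le^{1-2L}+\kappa\le C\kappa L^2,\qquad \mathbb EW(y_i)^2\le CL^2,$$

$$\mathbb E[1/\bar y_i]\le2\int_0^{1/\kappa}\pi(y_i<1/t)\,dt+\kappa\le CL.$$

For the third part, Lemma 1 and (5) give $\mathbb E\xi\xi^\top\preceq CI_d$. By (F1), Gaussian tail bounds and (9), the complement of $G'$ has probability at most $C(m+n)e^{-cL}\le\kappa^{10}$. ∎

## B Proof of Lemma 4

Bounces preserve speed, so $|v_t|\le|v_0|+t|F|$. On a bounded time interval the state stays in a compact set determined by its initial value, and the rates are bounded there. Hence there is no explosion.

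Let $\rho$ be the density of $\tilde\pi\otimes\mathcal N(0,I_d)$. Fix a finite list of bounce times in $(0,t)$ and their labels. Each $\nabla U_k$ is parallel to a fixed vector, so each bounce is a fixed orthogonal map of $v$. The resulting map $(\xi_0,v_0)\mapsto(\xi_t,v_t)$ is therefore a bijection that preserves Lebesgue measure. It also preserves $|v|^2/2-F^\top\xi$. Given the initial state, the likelihood of the list is the product of the rates at the bounces, multiplied by $\exp(-\int_0^t\sum_k\lambda_k)$.

Now reverse the path and negate its velocities. The reversed path follows the same flow and has the same rate at each bounce. The integrated rates of the two paths differ by

$$\int_0^t\sum_k\big[(\nabla U_k^\top v)_+-(-\nabla U_k^\top v)_+\big]\,ds=\sum_k\big[U_k(\xi_t)-U_k(\xi_0)\big].$$

By (3), $\rho(\xi_0,v_0)$ times the forward likelihood thus equals $\rho(\xi_t,v_t)$ times the reverse likelihood. Sum and integrate over all lists, with the final state fixed. The reverse likelihoods have total mass one, since there is no explosion. Hence the state at time $t$ has density $\rho$. ∎
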